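\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\one}{\mathbf{1}}

\title{The Limits of Non-Uniform Smoothness for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

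\begin{document}
\maketitle

\begin{abstract}
Gradient descent with a local first-order smoothness oracle (LFSO) is known to minimize $\|Ax-b\|_{2p}^{2p}$ at a linear rate, despite the flat minimum, when the $n$ rows of $A$ are almost orthonormal.
We study how far this result extends, for a fixed integer $p\geq 2$ and consistent systems with condition number at most $\kappa$.
With the best oracle and radii, the worst-case contraction factor of that method is $1-\Theta(\kappa^{-2}n^{-(p-1)/(2p-1)})$ for matrices of full row rank, and $1-\Theta(\kappa^{-2}n^{-(p-1)/p})$ for general matrices.
Our main result is that, for general matrices, no deterministic method using gradients, residuals and the smallest LFSO can avoid a power of $n$.
For $\kappa\leq n$, reducing the residual by a factor of four takes $\Omega(\kappa^{2p/(3p-1)}n^{(p-1)/(3p-1)})$ queries, and we attain this bound up to logarithmic factors without an LFSO.
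For $\kappa=1$ the hard matrices are nearly square, with orthonormal columns and squared row norms at least $1/2$.
On all matrices with these properties, a randomized method needs a number of gradients that is independent of $n$.
\end{abstract}

\section{Introduction}
This paper concerns first-order methods for the linear regression problem
\begin{align} \label{eq_prob}
    \min_{x\in\R^d} f(x) := \|Ax-b\|_{2p}^{2p} = \sum_{i=1}^n (a_i^Tx-b_i)^{2p},
\end{align}
where $A\in\R^{n\times d}$ has rows $a_i$, the system $Ax=b$ is consistent, and $p\geq 2$ is an integer.
The Hessian of $f$ vanishes at every minimizer, so gradient descent with a fixed stepsize generally converges sublinearly.

One remedy is to let the stepsize follow the local smoothness of $f$~\cite{Mei2021,Zhang2020}.
Berahas, Roberts and Roosta~\cite{BRR} do this with a local first-order smoothness oracle (LFSO), which bounds the curvature of $f$ on a ball chosen by the algorithm.
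They prove that their gradient method converges linearly on \eqref{eq_prob} if $A$ has full row rank and $\kappa(A)^4<n/(n-1)$~\cite[Theorem 5.3]{BRR}.
They point out that this hypothesis is restrictive, and they leave the choice of radii as a topic for future work.

Linear or nearly linear convergence to flat minima is also known for methods based on Polyak's stepsize~\cite{Ren2021,Davis2024}, so one may expect that the hypothesis can be weakened.
The more delicate question is what the rate then becomes.
For least squares ($p=1$) it depends only on the condition number.
If an LFSO fully compensated for flatness, the same would be true for $p\geq 2$.

The established bounds for general $\ell_{2p}$ regression do depend on the size of the problem.
Up to logarithms and factors depending on $p$, they are $n^{(p-1)/(2p)}$ preconditioned accelerated gradient steps~\cite{Bubeck2018}, $n^{(p-1)/(2p-1)}$ steps of iteratively reweighted least squares~\cite{APS2019}, and $n^{(p-1)/(3p-1)}$ weighted least-squares solves~\cite{AKPS2019}.
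In the last bound $n$ may be replaced by $d$~\cite{JLS2022}; see also \cite{Dragomir2023} for gradient methods on quartic problems.

In a different direction, the complexity in terms of products with $A$ and $A^T$ is known for norm indices in $[1,2)$~\cite{Xin2026}, and up to logarithms for matrix games~\cite{KS2025,KOS2026}, which correspond to $p=\infty$.
Lower bounds are also known for the proximal oracles used in regression algorithms, but on general convex functions~\cite{ABJS2024}.
These results do not answer our question.
In particular, a consistent system with orthonormal columns is solved by one product with $A^T$, or by one least-squares solve.
We know of no earlier lower bound that is polynomial in $n$ for gradient methods on well-conditioned consistent instances of \eqref{eq_prob}.

We first find the worst-case rate of the method of \cite{BRR}, up to constants depending on $p$ (Section~\ref{sec_gd}).
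With a suitable LFSO and radii it converges linearly on every consistent system.
Halving $f$ takes on the order of $\kappa^2n^{(p-1)/(2p-1)}$ iterations for full row rank, and $\kappa^2n^{(p-1)/p}$ in general, where $\kappa$ bounds the condition number.
No LFSO or choice of radii improves either order.

Our main result, in Section~\ref{sec_lower}, applies to every deterministic method with access to gradients, residuals and the smallest LFSO.
For $\kappa\leq n$, such a method needs at least a constant multiple of
\begin{align} \label{eq_Lambda}
    \Lambda := \kappa^{\frac{2p}{3p-1}}\, n^{\frac{p-1}{3p-1}}
\end{align}
queries, in the worst case, to reduce the residual by a factor of four.
For $\kappa=1$ the hard matrices have orthonormal columns, no short rows, and only $\bigO(n^{1/3})$ more rows than columns.
Section~\ref{sec_upper} shows that $\Lambda$ is the correct order up to logarithms, using a method that evaluates only $f$ and $\grad f$.
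Thus, for fixed $p$ and fixed accuracy, the LFSO changes the deterministic complexity of this class by at most logarithmic factors.

Randomization has a much larger effect.
In Section~\ref{sec_random} we give a randomized gradient method whose rate is independent of $n$ and $d$, provided that the rows have comparable norms.
For $p=2$ and $\kappa=1$, this separates $\bigO(1)$ randomized queries from $\Omega(n^{1/5})$ deterministic queries on a class of convex quartics.
Gaps of this kind are known in nonsmooth nonconvex optimization~\cite{Jordan2023,Kornowski2026}, whereas for strongly convex quadratics randomization does not improve the dimension-free rate~\cite{Shamir2026}.

\section{Algorithmic Framework} \label{sec_framework}
We write $q=2p$ and $r_k=Ax_k-b$.
Unmarked norms are Euclidean or spectral, $\one$ is the vector of ones, and powers and absolute values of vectors are taken entrywise.
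With $r=Ax-b$ we have
\begin{align*}
    \grad f(x) = qA^Tr^{q-1} \qquad \text{and} \qquad \grad^2 f(x) = q(q-1)A^T\operatorname{diag}(r)^{q-2}A.
\end{align*}

\begin{assumption} \label{ass_main}
    The system $Ax=b$ is consistent, $A\neq 0$, and the nonzero singular values of $A$ lie in $[1/\kappa,1]$.
\end{assumption}

The upper limit $1$ is only a normalization.
If $x^*$ is any solution and $X^*$ is the solution set, then Assumption~\ref{ass_main} and H\"older's inequality give
\begin{align} \label{eq_basic}
    \grad f(x)^T(x-x^*) = qf(x), \qquad \operatorname{dist}(x,X^*) \leq \kappa\|r\| \leq \kappa\, n^{\frac{p-1}{2p}} f(x)^{1/q}.
\end{align}
We call $x$ an \emph{$\epsilon$-solution} if $\|Ax-b\|\leq\epsilon\|r_0\|$.
A sufficient condition is $f(x)\leq(\epsilon/\sqrt n)^qf(x_0)$.

\begin{definition}[\cite{BRR}]
    An \emph{LFSO} for $f$ is a function $L(x,R)\geq 0$, non-decreasing in $R$, such that
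    \begin{align} \label{eq_lfso}
        |f(x+s)-f(x)-\grad f(x)^Ts| \leq \frac{L(x,R)}{2}\|s\|^2
    \end{align}
    whenever $x\in\R^d$, $R>0$ and $\|s\|\leq R$.
\end{definition}

The least constants for which \eqref{eq_lfso} holds form an LFSO, which we denote by $L_*$.
Letting $s\to 0$ shows that every LFSO satisfies
\begin{align} \label{eq_hess}
    L(x,R) \geq L_*(x,R) \geq \|\grad^2f(x)\|.
\end{align}

\begin{algorithm}[tb]
\begin{algorithmic}[1]
\Require $x_0\in\R^d$, an LFSO $L$, and $\eta\in(0,2)$.
\For{$k=0,1,2,\ldots$, as long as $r_k\neq 0$,}
    \State Pick $R_k>0$ and let $\widetilde R_k=\max\{R_k,\ \eta\|\grad f(x_k)\|/L(x_k,R_k)\}$.
    \State Let $x_{k+1}=x_k-\eta\,\grad f(x_k)/L(x_k,\widetilde R_k)$.
\EndFor
\end{algorithmic}
\caption{The gradient method of \cite{BRR}.}
\label{alg_gd}
\end{algorithm}

The method of \cite{BRR} is restated as Algorithm~\ref{alg_gd}.
Monotonicity of $L$ and \eqref{eq_lfso} give~\cite[Lemma 3.2]{BRR}
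\begin{align} \label{eq_descent}
    \|x_{k+1}-x_k\|\leq\widetilde R_k \qquad \text{and} \qquad f(x_k)-f(x_{k+1}) \geq \frac{\eta(2-\eta)}{2L(x_k,\widetilde R_k)}\|\grad f(x_k)\|^2.
\end{align}

Our lower bound for Algorithm~\ref{alg_gd} holds for every LFSO.
A lower bound for arbitrary methods must restrict the oracle, because an oversized value of $L$ could store a solution in its digits.
We use the following model.

\begin{definition} \label{def_method}
    A \emph{deterministic method} is given $p$, $d$, $\kappa$, $b$ and $AA^T$, and makes queries $x_0=0,x_1,x_2,\ldots$ in $\R^d$.
    The answer to the query $x_t$ is the pair $(Ax_t-b,\grad f(x_t))$.
    Each query is an arbitrary function of the given data and the earlier answers.
    The output counts as the last query.
\end{definition}

\begin{lemma} \label{lem_model}
    After querying $x$, a deterministic method can evaluate $f(x)$, and also $L_*(x,R)$ and $\max_{\|s\|\leq R}\|\grad^2f(x+s)\|$ for every $R>0$.
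\end{lemma}
\begin{proof}
    These quantities are determined by the function $s\mapsto\|r+As\|_q^q$, and are unchanged by an orthogonal change of the variable $s$.
    The method knows $r$, and $AA^T$ determines $A\in\R^{n\times d}$ up to an orthogonal factor on the right.
\end{proof}

The explicit regression LFSO in \cite[eq.~(5.3)]{BRR} is also available, since it involves only $\|r\|_\infty$, $\|A\|$ and the row norms.

\section{Sharp Rates for Gradient Descent} \label{sec_gd}
We consider two cases, with exponents
\begin{align} \label{eq_beta}
    \beta=\frac{p-1}{2p-1} \quad \text{(full row rank)}, \qquad\qquad \beta=\frac{p-1}{p} \quad \text{(general $A$)}.
\end{align}

\subsection{Global Convergence}
Under Assumption~\ref{ass_main}, $\|\grad^2f(x+s)\|\leq q(q-1)(\|r\|_\infty+\|s\|)^{q-2}$.
Hence
\begin{align} \label{eq_ourL}
    L(x,R)=q(q-1)\left(\|Ax-b\|_{2q-2}+R\right)^{q-2}
\end{align}
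is an LFSO.
We use the $\ell_{2q-2}$ norm because it controls both the largest residual and the length of the gradient.

\begin{theorem} \label{thm_gd_upper}
    Suppose Assumption~\ref{ass_main} holds, and run Algorithm~\ref{alg_gd} with the LFSO \eqref{eq_ourL}, $\eta=1$ and $R_k=\|r_k\|_{2q-2}/(q-1)$.
    Then, in each case of \eqref{eq_beta},
    \begin{align*}
        f(x_{k+1})\leq\left(1-\frac{1}{6\kappa^2n^\beta}\right)f(x_k).
    \end{align*}
\end{theorem}
\begin{proof}
    Let $\rho=\|r_k\|_{2q-2}$ and $g=\grad f(x_k)$.
    Then $\|g\|\leq q\rho^{q-1}$ and
    \begin{align*}
        q(q-1)\rho^{q-2}\leq L(x_k,R_k)\leq 3q^2\rho^{q-2}.
    \end{align*}
    It follows that $\widetilde R_k=R_k$, and by \eqref{eq_descent} the objective decreases by at least $\|g\|^2/(6q^2\rho^{q-2})$.

    If $A$ has full row rank, then $\|g\|\geq q\rho^{q-1}/\kappa$, so the decrease is at least $\rho^q/(6\kappa^2)$.
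    H\"older's inequality gives $f(x_k)\leq n^{(p-1)/(2p-1)}\rho^q$, which proves the first case.

    In general, \eqref{eq_basic} gives $\|g\|^2\geq q^2f(x_k)^{2-2/q}/(\kappa^2n^{(p-1)/p})$.
    The second case follows since $\rho\leq f(x_k)^{1/q}$.
\end{proof}

In particular, $\|r_k\|\to 0$ R-linearly with no restriction on the shape or conditioning of $A$.

\subsection{Worst-Case Examples}
To show that both rates are sharp, we confine the iterates to a line and make the curvature large across that line.

\begin{lemma} \label{lem_line}
    Let $v\in\R^n$ have positive entries, let $Q$ have orthonormal columns with $Q^Tv^{q-1}=0$, and let $\xi$ be a unit vector in the range of $Q$.
    Take $A=[\,\sigma v/\|v\|,\ cQ\,]$ with $\sigma,c>0$, and take $b=0$ and $x_0=e_1$.
    Then Algorithm~\ref{alg_gd} satisfies $x_{k+1}=(1-\delta_k)x_k$, where
    \begin{align*}
        0<\delta_k\leq\frac{2\sigma^2\|v\|_q^q}{3c^2\|v\|^2\sum_iv_i^{q-2}\xi_i^2}.
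    \end{align*}
\end{lemma}
\begin{proof}
    If $x$ is a nonzero multiple of $e_1$, then $Ax=\lambda v$ with $\lambda\neq 0$, and
    \begin{align*}
        \grad f(x)=q\lambda^{q-2}\sigma^2\frac{\|v\|_q^q}{\|v\|^2}\,x.
    \end{align*}
    Testing the Hessian on the unit vector $(0,Q^T\xi)$ gives $\|\grad^2f(x)\|\geq q(q-1)c^2\lambda^{q-2}\sum_iv_i^{q-2}\xi_i^2$.
    The claim follows from \eqref{eq_hess}, $\eta<2$ and $q-1\geq 3$.
\end{proof}

\begin{theorem} \label{thm_gd_lower}
    Let $n\geq 3$ and $\kappa\geq 1$.
    In each case of \eqref{eq_beta} there are a problem satisfying Assumption~\ref{ass_main} and a point $x_0\notin X^*$ with the following property.
    For every LFSO, all radii and every $\eta\in(0,2)$, Algorithm~\ref{alg_gd} satisfies $r_{k+1}=(1-\delta_k)r_k$ with $0<\delta_k\leq 64/(\kappa^2n^\beta)$, and hence
    \begin{align*}
        f(x_{k+1})\geq\left(1-\frac{128p}{\kappa^2n^\beta}\right)f(x_k).
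    \end{align*}
    One may take $d=n$ in the first case and $d=n-1$ in the second.
\end{theorem}
\begin{proof}
    The bound on $f$ follows from the bound on $\delta_k$, because $(1-\delta)^q\geq 1-q\delta$ for even $q$.

    For the second case, let $v=(h,h,1,\ldots,1)$ with $h=n^{1/q}$.
    Let the $n-2$ columns of $Q$ be an orthonormal basis of $\{v,v^{q-1}\}^\perp$, and take $\xi=(e_1-e_2)/\sqrt2$, $\sigma=1/\kappa$ and $c=1$.
    The singular values of $A$ are $1/\kappa$ and $1$.
    We have $\|v\|_q^q\leq 3n$, $\|v\|^2\geq n$ and $\sum_iv_i^{q-2}\xi_i^2=n^\beta$, so Lemma~\ref{lem_line} gives $\delta_k\leq 2/(\kappa^2n^\beta)$.

    For the first case with $\kappa\geq 4$, let $v=(h,1,\ldots,1)$ with $h^{q-1}=\sqrt{n-1}$, and let $u=(0,1,\ldots,1)/\sqrt{n-1}$.
    Then $v^{q-1}$ is parallel to $e_1+u$.
    Let the columns of $Q$ be an orthonormal basis of $(e_1+u)^\perp$, and take $\xi=(e_1-u)/\sqrt2$.
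    Since $v$ is a positive combination of $e_1$ and $u$, we have $\|Q^Tv\|\leq\|v\|/\sqrt2$.
    The Gram matrix of $[\,v/\|v\|,\ Q\,]$ is therefore within $1/\sqrt2$ of the identity, so the singular values of this square matrix lie in $[1/2,2]$.
    With $\sigma=2/\kappa$ and $c=1/2$, those of $A$ lie in $[1/\kappa,1]$.
    Now $\|v\|_q^q\leq 2n$, $\|v\|^2\geq n$ and $\sum_iv_i^{q-2}\xi_i^2\geq(n-1)^\beta/2\geq n^\beta/3$, which gives $\delta_k\leq 64/(\kappa^2n^\beta)$.

    For the first case with $\kappa<4$, take $A=I$, $b=0$ and $x_0=\one$.
    Each iterate has the form $x_k=\tau\one$.
    Let $\Delta=\|x_{k+1}-x_k\|$, so that $\Delta\leq\widetilde R_k$ by \eqref{eq_descent}.
    Using $s=\Delta\operatorname{sign}(\tau)e_1$ in \eqref{eq_lfso} gives $L(x_k,\widetilde R_k)\geq 2\Delta^{q-2}$.
    Therefore
    \begin{align*}
        2\Delta^{q-1}\leq\eta\|\grad f(x_k)\|\leq 2q\sqrt n\,|\tau|^{q-1}.
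    \end{align*}
    As $q^{1/(q-1)}\leq 2$, we obtain $\delta_k=\Delta/(\sqrt n\,|\tau|)\leq 2n^{-\beta}\leq 32/(\kappa^2n^\beta)$.
\end{proof}

So Algorithm~\ref{alg_gd} pays a power of $n$ even when $A=I$, and one surplus equation is enough to increase that power.

\section{Lower Bound for Deterministic Methods} \label{sec_lower}
The difficulty at $A=I$ is particular to Algorithm~\ref{alg_gd}, as the next example shows.

\begin{example} \label{ex_rows}
    Suppose $AA^T=I$, and iterate $x_{k+1}=x_k-\grad f(x_k)/(q\|r_k\|_\infty^{q-2})$.
    Then $r_{k+1}=r_k-r_k^{q-1}/\|r_k\|_\infty^{q-2}$.
    Since $|t-t^{q-1}|\leq 1-1/(q-1)$ on $[-1,1]$, the norm $\|r_k\|_\infty$ contracts by this factor.
    An $\epsilon$-solution is reached in $\bigO(p\log(n/\epsilon))$ queries.
\end{example}

We now show that nothing similar is possible for orthonormal columns.
The objective will be a chain with a geometric minimizer, as in the classical lower bound for strongly convex functions~\cite{Nesterov2004}; chains of higher powers appear in \cite{Arjevani2019}.
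The new task is to represent an ill-conditioned chain by a perfectly conditioned matrix.
This is possible because spreading a linear form over many rows preserves its $\ell_2$ norm but shrinks its $\ell_q$ norm.

Fix $\kappa\geq 1$ and integers $k\geq 1$ and $n\geq 34k$, and set
\begin{align} \label{eq_params}
    N=3k+1, \qquad m=\left\lfloor\frac{n}{17k}\right\rfloor\geq 2, \qquad \mu=\kappa^{-1}m^{-\frac{p-1}{2p}}\leq 2^{-1/4}.
\end{align}
For an integer $s\geq 2$, let the columns of $Q_s\in\R^{s\times(s-1)}$ be an orthonormal basis of $\one^\perp$.
A \emph{block of size $s$} for a linear form $\ell$ on $\R^N$ consists of the $s$ rows
\begin{align} \label{eq_block}
    (y,\zeta)\mapsto\frac{\ell(y)}{\sqrt s}\one+Q_s\zeta,
\end{align}
where the variables $\zeta\in\R^{s-1}$ appear in no other block.
We use the following blocks:
\begin{itemize}
    \item one of size $2$ for each form $(y_i-y_{i+1})/2$, where $1\leq i<N$;
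    \item one of size $2m$ for each form $(y_i+y_{i+1})/(2\kappa)$, where $1\leq i<N$;
    \item one of size $2m$ for each of the two end forms $y_1/(\sqrt2\kappa)$ and $y_N/(\sqrt2\kappa)$.
\end{itemize}
These occupy $6k+2m(3k+2)\leq 16km\leq n-k$ rows.
The remaining rows, of which there are at least $k$, are the coordinates of a further vector of variables $w$.
Let $z$ collect all the variables $\zeta$, and let $\bar A$ be the resulting matrix, which acts on $(y,z,w)$.

\begin{lemma} \label{lem_matrix}
    The matrix $\bar A$ has $d=n-3k-1$ columns and full column rank.
    Its singular values lie in $[1/\kappa,1]$, and each row has squared norm at least $1/2$.
\end{lemma}
\begin{proof}
    Each of the $6k+2$ blocks has one more row than it has variables $\zeta$, so $d=n-(6k+2)+N$.
    The two terms in \eqref{eq_block} are orthogonal, and hence
    \begin{align*}
        \|\bar A(y,z,w)\|^2=\sum_\ell\ell(y)^2+\|z\|^2+\|w\|^2.
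    \end{align*}
    For $\kappa=1$ the sum equals $\frac12\sum_{i<N}(y_i^2+y_{i+1}^2)+\frac12(y_1^2+y_N^2)=\|y\|^2$.
    For general $\kappa$, each term $\ell(y)^2$ is multiplied by $1$ or by $\kappa^{-2}$.
    Finally, each row of $Q_s$ has squared norm $1-1/s\geq 1/2$, and the rows for $w$ have norm $1$.
\end{proof}

Let $\theta\in(0,1)$ solve
\begin{align} \label{eq_theta}
    \left(\frac{1-\theta}{1+\theta}\right)^{q-1}\frac{1-\theta^{q-1}}{1+\theta^{q-1}}=\mu^q.
\end{align}
A solution exists because the left side decreases continuously from $1$ to $0$.
As $\theta^{q-1}\leq\theta$, the left side is at least $((1-\theta)/(1+\theta))^q$, which gives
\begin{align} \label{eq_theta_bound}
    \theta\geq\frac{1-\mu}{1+\mu}.
\end{align}
Set $y_i^*=\theta^i$ and $b=\bar A(y^*,0,0)$, and let $\bar f$ be the objective \eqref{eq_prob} for $(\bar A,b)$.
For $0\leq t\leq k$, let $E_t$ be the subspace in which only the coordinates
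\begin{align*}
    y_1,\ldots,y_t, \qquad y_{N-t+1},\ldots,y_N, \qquad w_1,\ldots,w_t
\end{align*}
may be nonzero.
In particular, $E_0=\{0\}$.

\begin{lemma} \label{lem_chain}
    If $t<k$ and $\bar x\in E_t$, then $\grad\bar f(\bar x)$ is supported on the coordinates of $E_t$ together with $y_{t+1}$ and $y_{N-t}$.
\end{lemma}
\begin{proof}
    When $z=0$, the residual is constant within each block.
    Since $Q_s^T\one=0$, the gradient with respect to $z$ is zero.
    A block of size $s$ then contributes $s^{1-p}\ell(y-y^*)^q$ to the objective.
    Hence $\bar f(y,0,w)=2^{1-3p}\,\Phi(y^*-y)+\|w\|_q^q$, where
    \begin{align*}
        \Phi(y)=\sum_{i=1}^{N-1}\left[(y_i-y_{i+1})^q+\mu^q(y_i+y_{i+1})^q\right]+2^p\mu^q(y_1^q+y_N^q).
    \end{align*}
    The derivative with respect to $w_j$ is zero whenever $w_j=0$.
    If $t+2\leq j\leq N-t-1$, then $y_{j-1}=y_j=y_{j+1}=0$, and so
    \begin{align*}
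        \partial_j\Phi(y^*-y)=\partial_j\Phi(y^*)=q\theta^{(j-1)(q-1)}\left[\mu^q(1+\theta)^{q-1}(1+\theta^{q-1})-(1-\theta)^{q-1}(1-\theta^{q-1})\right].
    \end{align*}
    This vanishes by \eqref{eq_theta}.
\end{proof}

\begin{lemma} \label{lem_tail}
    Every $\bar x\in E_k$ satisfies $\|\bar A\bar x-b\|\geq\frac12\theta^k\|b\|$.
\end{lemma}
\begin{proof}
    The two blocks that link $y_i$ and $y_{i+1}$ contribute $c\,\theta^{2i}$ to $\|b\|^2$, where
    \begin{align*}
        c=\frac{(1-\theta)^2}{4}+\frac{(1+\theta)^2}{4\kappa^2}\geq\frac{1+\theta^2}{2\kappa^2}.
    \end{align*}
    The end blocks contribute $(\theta^2+\theta^{2N})/(2\kappa^2)\leq c\,\theta^2$.
    With $S=\sum_{i=1}^k\theta^{2i}$, it follows that $\|b\|^2\leq c(\theta^2+\sum_{i=1}^{3k}\theta^{2i})\leq 4cS$.
    For $\bar x\in E_k$, the vector $\bar A\bar x$ vanishes on the linking blocks with $k+1\leq i\leq 2k$.
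    Therefore $\|\bar A\bar x-b\|^2\geq c\,\theta^{2k}S$.
\end{proof}

We now hide the coordinates by a rotation, following the resisting oracle technique of \cite{NY1983,Carmon2020}.
The variables $w$ absorb any direction that the method introduces by itself.

\begin{theorem} \label{thm_lower}
    Let $\kappa\geq 1$, $k\geq 1$ and $n\geq 34k$, and define $\mu$ by \eqref{eq_params}.
    For every deterministic method there is a problem satisfying Assumption~\ref{ass_main}, with $b\neq 0$, on which
    \begin{align*}
        \min_{0\leq t\leq k}\|r_t\|\geq\frac12\left(\frac{1-\mu}{1+\mu}\right)^k\|r_0\|.
    \end{align*}
    The matrix $A\in\R^{n\times(n-3k-1)}$ has full column rank, and $\|a_i\|^2\geq 1/2$ for all $i$.
\end{theorem}
\begin{proof}
    We take $A=\bar AU^T$, where the orthogonal matrix $U\in\R^{d\times d}$ is built column by column.
    The data $b$ and $AA^T=\bar A\bar A^T$ do not depend on $U$, so they can be given to the method at the outset.

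    Suppose that $t<k$, that the columns of $U$ for the coordinates of $E_t$ have been fixed, and that $x_t=U\bar x_t$ for some $\bar x_t\in E_t$.
    This holds for $t=0$.
    Choose the columns for $y_{t+1}$ and $y_{N-t}$ in any way that preserves orthonormality.
    Answer the query with
    \begin{align*}
        \left(\bar A\bar x_t-b,\ U\grad\bar f(\bar x_t)\right).
    \end{align*}
    By Lemma~\ref{lem_chain}, this uses only columns that are already fixed.
    The method then selects $x_{t+1}$.
    As the column for $w_{t+1}$, take the normalized component of $x_{t+1}$ orthogonal to the fixed columns.
    If that component is zero, take any unit vector orthogonal to them.
    Then $x_{t+1}\in UE_{t+1}$, and the induction continues.

    After $x_k$ is selected, complete $U$ to an orthogonal matrix.
    Since $f(x)=\bar f(U^Tx)$, all the answers were correct for $(A,b)$.
    Moreover, $U^Tx_t\in E_k$ for all $t\leq k$, and $r_0=-b$.
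    Lemmas~\ref{lem_matrix} and~\ref{lem_tail} and \eqref{eq_theta_bound} complete the proof.
\end{proof}

Formally setting $p=1$ gives $\mu=1/\kappa$ and the familiar rate for least squares.
For $p\geq 2$, the effective condition number $1/\mu$ grows with $n/k$.

\begin{corollary} \label{cor_lower}
    Let $\kappa\geq 1$ and $0<\epsilon\leq 1/4$.
    Consider the problems with $n$ rows that satisfy Assumption~\ref{ass_main} and $\min_i\|a_i\|^2\geq 1/2$.
    On some such problem, any given deterministic method needs more than
    \begin{align*}
        T:=\frac1{40}\min\left\{n,\ \Lambda\,(\log(1/\epsilon))^{\frac{2p}{3p-1}}\right\}
    \end{align*}
    queries to find an $\epsilon$-solution, where $\Lambda$ is given by \eqref{eq_Lambda}.
\end{corollary}
\begin{proof}
    We may assume $T\geq 1$.
    Apply Theorem~\ref{thm_lower} with $k=\lfloor T\rfloor$.
    Since $m\geq n/(34k)$, we have $\mu\leq 6\kappa^{-1}(k/n)^{(p-1)/(2p)}$.
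    Also $\log\frac{1+\mu}{1-\mu}\leq 3\mu$ on $[0,2^{-1/4}]$, because the left side is convex and the inequality holds at both endpoints.
    Thus
    \begin{align*}
        k\log\frac{1+\mu}{1-\mu}\leq 18\,(k/\Lambda)^{\frac{3p-1}{2p}}\leq\frac{18}{40}\log(1/\epsilon).
    \end{align*}
    The first $k+1$ queries therefore satisfy $\|r_t\|>\frac12\sqrt\epsilon\,\|r_0\|\geq\epsilon\|r_0\|$.
\end{proof}

\begin{remark}
    For $\kappa=1$ and $\epsilon=1/4$, the hard matrix satisfies $A^TA=I$ and $n-d=\bigO(n^{(p-1)/(3p-1)})$.
    Example~\ref{ex_rows} shows that some surplus equations are necessary when $\kappa=1$.
    The solution is $A^Tb$, and the method knows $b$ and can multiply by $A$.
    What it lacks is a way to apply $A^T$ to a vector of its choice.
\end{remark}

\section{A Matching Deterministic Rate} \label{sec_upper}
In Theorem~\ref{thm_gd_lower}, the same one or two rows restrict every step.
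If the search directions are orthonormal, then by Bessel's inequality each row can interfere with only a few of them.
To exploit this, we must also prevent the large residuals from moving to new rows at every iteration.

Algorithm~\ref{alg_sub} does both.
It minimizes over small affine subspaces, in the tradition of \cite{NY1983,Narkiss2005}.
The idea of tying each iterate to several earlier ones, in order to limit the drift of the local curvature, comes from the multi-point proximal method of Karmarkar, O'Carroll and Sidford~\cite{KOS2026} for matrix games.

\begin{algorithm}[tb]
\begin{algorithmic}[1]
\Require $x_0\in\R^d$ and $K=2^J$ with $J\geq 1$. Set $z_0=x_0$.
\For{$t=0,\ldots,K-1$}
    \State If $f(x_t)=0$, set $x_K=x_t$ and stop.
    \State Write the part of $\grad f(x_t)$ orthogonal to $u_0,\ldots,u_{t-1}$ as $\gamma_tu_t$, with $\gamma_t>0$ and $\|u_t\|=1$.
    \State Let $z_{t+1}=z_t-(qf(x_t)/\gamma_t)\,u_t$.
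    \State Let $x_{t+1}$ minimize $f$ over the affine hull of
    \begin{align*}
        \{z_t,z_{t+1}\}\cup\{x_{t+1-2^j}:\ j\geq 0,\ 2^j\text{ divides }t+1\}.
    \end{align*}
\EndFor
\end{algorithmic}
\caption{Subspace descent with orthogonal directions.}
\label{alg_sub}
\end{algorithm}

Each subproblem has a minimizer, since it asks for a point of least $\ell_q$ norm in an affine space of residuals.
It has dimension at most $J+2$, and its objective is a polynomial of degree at most $q$.
That polynomial can be recovered by interpolation from $\binom{J+2+q}{q}\leq(J+3)^q$ values of $f$.
One iteration therefore costs one gradient and at most $(J+3)^q$ function values.
Here we count only oracle calls, and we allow exact minimization of a known polynomial.

In the next two lemmas, Assumption~\ref{ass_main} holds and the algorithm does not stop early.

\begin{lemma} \label{lem_gamma}
    Algorithm~\ref{alg_sub} is well defined, and $\sum_{t<K}(qf(x_t)/\gamma_t)^2\leq\operatorname{dist}(x_0,X^*)^2$.
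\end{lemma}
\begin{proof}
    Let $x^*$ be the solution nearest to $x_0$, and suppose inductively that $z_t-x^*$ is orthogonal to $u_0,\ldots,u_{t-1}$.
    We have $\grad f(x_t)^T(z_t-x_t)=0$, trivially for $t=0$ and by optimality of $x_t$ otherwise.
    So \eqref{eq_basic} gives
    \begin{align*}
        \grad f(x_t)^T(z_t-x^*)=qf(x_t)>0.
    \end{align*}
    Hence $\grad f(x_t)$ is not in the span of $u_0,\ldots,u_{t-1}$, and $u_t^T(z_t-x^*)=qf(x_t)/\gamma_t$.
    The update removes the $u_t$ component of $z_t-x^*$, which completes the induction.
    It also reduces $\|z_t-x^*\|^2$ by $(qf(x_t)/\gamma_t)^2$, and summing these reductions gives the bound.
\end{proof}

The second lemma uses the dyadic argument from the proof of the Rademacher--Menshov inequality.

\begin{lemma} \label{lem_max}
    Let $\rho_i=\max_{t<K}|[r_t]_i|$.
    Then $\sum_i\rho_i^q\leq(J+1)^2f(x_0)$.
\end{lemma}
\begin{proof}
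    Let $\psi(a)=|a|^p$, so that $a^q=\psi(a)^2$.
    By convexity of $\psi$, for all real $a$ and $c$,
    \begin{align*}
        a^q-c^q=2\psi(c)(\psi(a)-\psi(c))+(\psi(a)-\psi(c))^2\geq qc^{q-1}(a-c)+(\psi(a)-\psi(c))^2.
    \end{align*}
    Put $v_t=|r_t|^p$.
    If $1\leq t\leq K$ and $2^j$ divides $t$, then $\grad f(x_t)^T(x_{t-2^j}-x_t)=0$ by optimality of $x_t$.
    Summing the scalar inequality over the rows gives
    \begin{align} \label{eq_increment}
        \|v_t-v_{t-2^j}\|^2\leq f(x_{t-2^j})-f(x_t).
    \end{align}
    For $0\leq j<J$, define the vector
    \begin{align*}
        V_j=\Bigg(\sum_{l=1}^{K/2^j}\left(v_{l2^j}-v_{(l-1)2^j}\right)^2\Bigg)^{1/2}.
    \end{align*}
    The bounds \eqref{eq_increment} telescope, so $\|V_j\|^2\leq f(x_0)$.
    For $t<K$, reading the binary digits of $t$ from the top expresses $v_t-v_0$ as a sum of at most one such increment for each $j$.
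    Hence $\rho^p\leq v_0+\sum_{j<J}V_j$ entrywise.
    Taking Euclidean norms and using $\|v_0\|^2=f(x_0)$ proves the claim.
\end{proof}

\begin{theorem} \label{thm_upper}
    Suppose Assumption~\ref{ass_main} holds.
    Then Algorithm~\ref{alg_sub} satisfies
    \begin{align*}
        f(x_K)\leq 3(J+1)^2\left(\frac{\Lambda}{K}\right)^{\frac{3p-1}{2p}}f(x_0).
    \end{align*}
\end{theorem}
\begin{proof}
    We may assume that the algorithm does not stop early.
    Let $M=(J+1)^2f(x_0)$ and $s=(M/K)^{1/q}/q$.
    The affine space that defines $x_{t+1}$ contains $x_t$ and is parallel to $u_t$.
    So the values $f(x_t)$ are non-increasing and, by Taylor's theorem and $|a_i^Tu_t|\leq 1$,
    \begin{align*}
        f(x_{t+1})\leq f(x_t-su_t)\leq f(x_t)-s\gamma_t+\frac{q^2s^2}{2}\sum_i(\rho_i+s)^{q-2}(a_i^Tu_t)^2.
    \end{align*}
    Let $\omega_i=\sum_{t<K}(a_i^Tu_t)^2$.
    Since the $u_t$ are orthonormal and $\|A\|\leq 1$, we have $\omega_i\leq 1$ and $\sum_i\omega_i\leq K$.
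    The H\"older and Minkowski inequalities with weights $\omega_i$, followed by Lemma~\ref{lem_max}, give
    \begin{align*}
        \sum_i\omega_i(\rho_i+s)^{q-2}\leq K^{2/q}\left(M^{1/q}+sK^{1/q}\right)^{q-2}\leq 3K^{2/q}M^{1-2/q}.
    \end{align*}
    Summing over $t$ now yields $s\sum_t\gamma_t\leq f(x_0)+\frac32M\leq 3M$, that is,
    \begin{align} \label{eq_sum_gamma}
        \sum_{t<K}\gamma_t\leq 3qK^{1/q}M^{1-1/q}.
    \end{align}
    By Jensen's inequality, $\sum_t\gamma_t^{-2}\geq K^3/(\sum_t\gamma_t)^2$.
    Combining this with Lemma~\ref{lem_gamma} and \eqref{eq_sum_gamma}, we obtain
    \begin{align*}
        f(x_K)\leq 3\operatorname{dist}(x_0,X^*)\,M^{1-1/q}K^{-\frac{3p-1}{2p}}.
    \end{align*}
    The result follows from \eqref{eq_basic}, since $\kappa n^{(p-1)/(2p)}=\Lambda^{(3p-1)/(2p)}$.
\end{proof}

\begin{corollary} \label{cor_tight}
    Let $n\geq 2$, $1\leq\kappa\leq n$ and $0<\epsilon\leq 1/4$.
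    Under Assumption~\ref{ass_main}, the worst-case number of queries that the best deterministic method needs to find an $\epsilon$-solution lies between
    \begin{align*}
        \Lambda/40 \qquad \text{and} \qquad C_p\,\Lambda\,(\log n)^{2p+2}\log(n/\epsilon),
    \end{align*}
    where $C_p$ depends only on $p$.
    The upper bound needs only values and gradients of $f$, and the parameters $p$, $n$ and $\kappa$.
\end{corollary}
\begin{proof}
    We have $\Lambda\leq n$ and $\log(1/\epsilon)\geq 1$, so the lower bound follows from Corollary~\ref{cor_lower}.
    For the upper bound, take the least $J\geq 1$ with $2^J\geq 6(J+1)^2\Lambda$.
    Then $J=\bigO(\log n)$ and $K=\bigO(\Lambda\log^2n)$, and one run of Algorithm~\ref{alg_sub} halves $f$.
    It suffices to perform $\lceil q\log_2(\sqrt n/\epsilon)\rceil$ runs, each starting from the output of the previous one.
\end{proof}

\section{A Dimension-Free Randomized Rate} \label{sec_random}
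In Theorem~\ref{thm_lower}, the method never moves the variables $z$, and so it sees only an ill-conditioned chain.
A random direction involves all the variables, and it affects each row in proportion to the norm of that row.
This suggests the following condition.

\begin{assumption} \label{ass_rows}
    There is $\nu>0$ such that $\|a_i\|^2\geq\nu$ for all $i$.
\end{assumption}

The matrices in Theorem~\ref{thm_lower} satisfy this with $\nu=1/2$.
Under Assumption~\ref{ass_main}, every matrix of full row rank satisfies it with $\nu=\kappa^{-2}$.

For $\xi\in\R^d$, the map $t\mapsto\grad f(x+t\xi)$ is a polynomial of degree at most $q-1$.
Its coefficient of $t^{q-2}$ is $q(q-1)\,g(x,\xi)$, where
\begin{align*}
    g(x,\xi):=A^T\operatorname{diag}(A\xi)^{q-2}(Ax-b).
\end{align*}
Thus $g(x,\xi)$ is a fixed linear combination of $q$ gradients of $f$.
It is the gradient of a weighted least-squares objective whose weights do not vanish as $x$ approaches a solution.
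As in Gaussian smoothing~\cite{NS2017}, we draw independent standard normal vectors $\xi_k$.
We then iterate
\begin{align} \label{eq_random}
    x_{k+1}=x_k-\frac{m_1}{m_2}\,g(x_k,\xi_k), \qquad m_1=(2p-3)!!, \quad m_2=(4p-5)!!.
\end{align}
Here $m_1$ and $m_2$ are the standard normal moments of orders $q-2$ and $2q-4$.

\begin{theorem} \label{thm_random}
    Suppose Assumptions~\ref{ass_main} and~\ref{ass_rows} hold.
    Then \eqref{eq_random} uses $2p$ gradients per iteration and satisfies
    \begin{align*}
        \E\|r_k\|^2\leq\kappa^2\left(1-\frac{m_1^2\,\nu^{p-1}}{m_2\,\kappa^2}\right)^k\|r_0\|^2.
    \end{align*}
\end{theorem}
\begin{proof}
    Let $x^*$ be the solution nearest to $x_0$, and let $h_k=x_k-x^*$.
    Every $h_k$ lies in the range of $A^T$, so $\|r_k\|\leq\|h_k\|\leq\kappa\|r_k\|$.
    Define
    \begin{align*}
        S_k=\sum_i\|a_i\|^{q-2}[r_k]_i^2\geq\nu^{p-1}\kappa^{-2}\|h_k\|^2.
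    \end{align*}
    Each $a_i^T\xi_k$ is normal with mean zero and variance $\|a_i\|^2\leq 1$.
    Conditionally on $x_k$, we therefore have
    \begin{align*}
        \E\left[g(x_k,\xi_k)^Th_k\right]=m_1S_k, \qquad \E\|g(x_k,\xi_k)\|^2\leq m_2\sum_i\|a_i\|^{2q-4}[r_k]_i^2\leq m_2S_k.
    \end{align*}
    Expanding the square gives $\E[\|h_{k+1}\|^2\mid x_k]\leq\|h_k\|^2-(m_1^2/m_2)S_k$.
    The claim follows by induction.
\end{proof}

\begin{corollary} \label{cor_gap}
    Fix $p\geq 2$, and consider consistent systems with $A^TA=I$ and $\min_i\|a_i\|^2\geq 1/2$.
    Every deterministic method needs more than $n^{(p-1)/(3p-1)}/40$ queries, in the worst case, to find a $\frac14$-solution.
    The iteration \eqref{eq_random} finds one with probability at least $0.99$, using a number of gradients that depends only on $p$.
\end{corollary}
\begin{proof}
    The first claim is Corollary~\ref{cor_lower} with $\kappa=1$, whose hard matrices have full column rank.
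    The second follows from Theorem~\ref{thm_random} and Markov's inequality.
\end{proof}

\begin{example}
    For $p=2$, the iteration \eqref{eq_random} can be written as
    \begin{align*}
        x_{k+1}=x_k-\frac1{72}\left[\grad f(x_k+\xi_k)+\grad f(x_k-\xi_k)-2\grad f(x_k)\right].
    \end{align*}
    On the problems in Corollary~\ref{cor_gap}, it satisfies $\E\|r_k\|^2\leq(5/6)^k\|r_0\|^2$.
\end{example}

\section{Conclusions and Future Work}
Gradient descent with a suitable LFSO converges linearly on every consistent $\ell_{2p}$ regression problem, but its worst-case rate deteriorates polynomially with the number of equations.
Once a few surplus equations are allowed, a polynomial loss affects every deterministic method in our model, even with perfect conditioning and the smallest LFSO.
The optimal exponent is $(p-1)/(3p-1)$, and it can be reached without the oracle.
When the rows have comparable norms, randomization removes the loss.

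Several questions remain.
The construction in Section~\ref{sec_lower} uses linearly dependent rows, and we do not know whether all deterministic methods need a power of $n$ for full row rank and a fixed $\kappa>1$.
We have not determined the randomized complexity when some rows are very short.
Finally, the deterministic lower bound grows like $(\log(1/\epsilon))^{2p/(3p-1)}$, while the upper bound grows like $\log(1/\epsilon)$.
The exact dependence on the accuracy, and the need for the powers of $\log n$, are open.

\end{document}
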